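# Büchi Complementation by Disjoint Unions of Deterministic Rabin Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementing a nondeterministic Büchi automaton with $n$ states takes $(\kappa n)^n$ states in the worst case, up to a polynomial factor, where $\kappa\approx0.76$. Fogarty, Kupferman, Wilke, and Vardi reach this bound with an automaton that is deterministic in the limit. It guesses an unbounded position in the input, and on every accepted word infinitely many guesses succeed.

We show that, with a single Rabin pair as the acceptance condition, it suffices to guess $(2+o(1))\log_2 n$ bits before reading the input. The complement is a *disjoint* union of at most $n^{2+o(1)}$ *deterministic* one-pair Rabin automata with $(\kappa n)^n2^{o(n)}$ states in total. The constant $\kappa$ is optimal, and at least $n-1$ automata are needed in the worst case. If more automata are allowed, the factor $2^{o(n)}$ can be taken to be $2^{O(\sqrt n\log n)}$. Within the same bounds we obtain a complementary Büchi automaton that is unambiguous, is deterministic in the limit, and has branching degree 2. Our overhead over the tight bound is subexponential, but not polynomial.

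## 1. Introduction

Complementation is the expensive step in checking containment between Büchi automata. The first construction was doubly exponential [Büc62]. Safra [Saf88] lowered the cost to $2^{O(n\log n)}$, and Michel [Mic88] showed that the exponent has the right order. Attention then turned to the constant $c$ in bounds of the form $(cn)^n$. The rank-based construction of Kupferman and Vardi [KV01] was refined by Friedgut, Kupferman, and Vardi [FKV06] and by Schewe [Sch09a]. Schewe's bound is within a quadratic factor of Yan's lower bound [Yan08]. Both are $(\kappa n)^n$ up to polynomial factors, with $\kappa\approx0.76$.

A second line of work asks how much nondeterminism the complement needs. Fogarty, Kupferman, Wilke, and Vardi [FKWV13] combined ranks with the slices of Kähler and Wilke [KW08]. They obtained Schewe's bound with an automaton that has branching degree 2 and is deterministic in the limit, a property used in probabilistic verification [CY95]. Their automaton guesses a level after which a pruned run DAG has no accepting nodes. This level can be arbitrarily late, and every later level serves equally well. Other restrictions have also been studied. Karmarkar and Chakraborty gave an unambiguous rank-based complement [KC09], and with Joglekar a disambiguation of size $O(n(0.76n)^n)$ [KJC13]. Hahn et al. showed that rank-based complements are good for Markov decision processes [HPS+23]. In all these constructions, choices may be made arbitrarily late in a run.

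Late choices can be removed by determinization, at an exponentially higher price. A deterministic Streett automaton for the complement is a deterministic Rabin automaton for the original language, and needs about $(1.65n)^n$ states in the worst case [Sch09b, CZ09]. An intermediate model is a finite union of deterministic automata, whose only choice is the initial state. With Büchi acceptance, such unions are no more expressive than one deterministic Büchi automaton. With one Rabin pair, they recognize all $\omega$-regular languages; see [HIK24] for their relation to explorable automata. The usual way to obtain such a union starts from a deterministic parity automaton, with roughly $(n!)^2$ states [Pit07, Sch09b].

In this paper we show that confining all choices to the initial state does not change the constant $\kappa$. For every Büchi automaton with $n$ states, we write the complement as a disjoint union of deterministic one-pair Rabin automata, in two ways.

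| | Number of automata | Total number of states |
|---|---|---|
| Theorem 4.3, with $b=\lceil\sqrt n\rceil$ | $2^{O(\sqrt n\log n)}$ | $(\kappa n)^n\,2^{O(\sqrt n\log n)}$ |
| Theorem 5.1 | $n^{2+o(1)}$ | $(\kappa n)^n\,2^{o(n)}$ |

Either family yields a complementary Büchi automaton that, like that of [FKWV13], is deterministic in the limit and has branching degree 2. It is also unambiguous, and with the second family it has at most $n^{2+o(1)}$ runs on any finite word. The price, compared with [FKWV13], is the subexponential factor in the table.

Our automata are told in advance how large certain sets of states should eventually be. They repair a set whenever it becomes too small, which removes the need to guess a position. Used directly, this idea needs one number for each odd rank, and hence exponentially many automata. We therefore first cut the run DAG into a few *bands*, each with few disjoint infinite paths. One number then serves the same rank in all bands.

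Several ingredients are borrowed. The decomposition into layers is modeled on [KV01], and the count rests on the tightness idea of [FKV06]. Checking one layer at a time is due to Schewe [Sch09a]. Our devices are variants of the breakpoint construction [MH84, Saf88, CY95]. Certifying a set by its cardinality is familiar from inductive counting [Imm88, Sze88].

## 2. Preliminaries

A *nondeterministic Büchi automaton* (NBW) is a tuple $\mathcal A=\langle\Sigma,Q,Q^{in},\rho,F\rangle$ with $\rho\colon Q\times\Sigma\to2^Q$. A run is accepting if it visits $F$ infinitely often. We write $L(\mathcal A)$ for the language, $\overline{L(\mathcal A)}$ for its complement, and $n=|Q|\ge2$. An NBW is *unambiguous* if no word has two accepting runs. Its *branching degree* is the maximum of $|\rho(q,\sigma)|$. It is *deterministic in the limit* if $|\rho(q,\sigma)|\le1$ whenever $q$ is reachable from $F$.

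A *deterministic one-pair Rabin automaton* (DR1W) has one initial state, a total transition function, and sets of *bad* and *good* states. It accepts if its run visits bad states finitely often and good states infinitely often.

**Run DAGs:** The *run DAG* $G$ of $\mathcal A$ on $w=\sigma_0\sigma_1\cdots$ has a node $\langle q,i\rangle$ for every state $q$ reachable on $\sigma_0\cdots\sigma_{i-1}$. Its edges lead from $\langle q,i\rangle$ to $\langle q',i+1\rangle$ for $q'\in\rho(q,\sigma_i)$. Nodes with $q\in F$ are *$F$-nodes*. A *ray* is an infinite path starting on any level, and it is *accepting* if it contains infinitely many $F$-nodes. Thus $w\in L(\mathcal A)$ iff $G$ has an accepting ray.

A *region* is a subgraph $H$ of $G$. We regard its $i$th level $H_i$ as a set of states. For $X\subseteq H_i$, let $\mathrm{succ}_H(X)\subseteq H_{i+1}$ be the set of children of $X$ in $H$. A sequence of sets $X_i\subseteq H_i$ defines a *subregion* $X$ of $H$, namely the subgraph of $H$ that it induces. The remaining nodes induce $H\setminus X$. We use four notions, none of which is affected by changing finitely many levels.

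- The *breadth* $\mathrm{br}(H)$ is the largest number of node-disjoint rays in $H$.
- The *width* $\mathrm{wd}(H)$ is $\liminf_i|H_i|$.
- $H$ is *rooted* if all but finitely many of its nodes have a parent in $H$.
- A subregion $X$ is *closed* in $H$ if $\mathrm{succ}_H(X_i)\subseteq X_{i+1}$ for almost all $i$.

**Lemma 2.1.** *Let $H$ be a region.*

1. *If $H$ is infinite and rooted, it has a ray.*
2. *Let $X$ be closed in $H$. Every ray of $H$ has a tail in $X$ or in $H\setminus X$. If $H$ is rooted, so is $H\setminus X$.*
3. *Let $i_1<i_2<\cdots$ and $\emptyset\ne U_k\subseteq H_{i_k}$. Suppose every node of $U_{k+1}$ is reachable in $H$ from $U_k$ by a path containing an $F$-node. Then $H$ has an accepting ray.*

*Proof.* Parts (1) and (3) follow from König's Lemma. For (2), on sufficiently late levels no edge leads from $X$ to $H\setminus X$. ∎

**Tight Rankings:** A tight level ranking distributes states among the ranks $0,\dots,2r-1$ so that every odd rank is occupied. The exponential generating function of these distributions is $1/(1-e^x(e^x-1))$. Its pole of least modulus is simple and lies at $\ln\varphi$, where $\varphi=(1+\sqrt5)/2$. Hence there are $\Theta(n!/(\ln\varphi)^n)$ of them on $n$ states. We put

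$$\kappa=\frac1{e\ln\varphi}=0.7644\ldots$$

Yan [Yan08, Lemma 4.6] gives an $n$-state NBW for which every complementary nondeterministic Büchi or Rabin automaton has at least as many states as there are tight level rankings of $n-1$ states with any one fixed maximal rank. This is a lower bound of $(\kappa n)^n/n^{O(1)}$. It applies in particular to the total size of a union of DR1Ws.

For upper bounds we distribute $Q$ among labeled *cells*. Some cells are *required* to be nonempty, and the others are *free*. The *excess* is the number of free cells minus the number of required cells.

**Lemma 2.2.** *For a list of cells with excess $s$, there are at most $e\sqrt n\,(\kappa n)^n\varphi^{s}$ distributions of $Q$.*

*Proof.* With $r$ required and $g$ free cells, the number is $n!$ times the coefficient of $x^n$ in $(e^x-1)^re^{gx}$. This series has nonnegative coefficients, so the number is at most $n!\,x^{-n}(e^x-1)^re^{gx}$ for every $x>0$. Take $x=\ln\varphi$, and use $\varphi-1=1/\varphi$ and $n!\le e\sqrt n\,(n/e)^n$. ∎

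## 3. Analyzing DAGs With Cardinalities

We analyze $G$ with deterministic devices that read a region level by level and output subregions. The output of one device may be the input of the next. No device influences an earlier one.

### 3.1. Catching Rays

Let $H$ be a region. For $i\ge k$, let $D^k_i$ be the set of nodes on level $i$ that are reachable in $H$ from $H_k$. Then $D^k_i\subseteq D^{k'}_i$ for $k\le k'\le i$. Define the *capacity* of $H$ by

$$\mathrm{cap}(H)=\max_k\ \liminf_i|D^k_i|\ \in\{0,\dots,n\}.$$

The *catcher* on $H$ with threshold $\theta$ outputs a subregion $X$. It starts with $X_0=H_0$. If $|\mathrm{succ}_H(X_i)|\ge\theta$, it sets $X_{i+1}=\mathrm{succ}_H(X_i)$. Otherwise it *refills* on level $i+1$, setting $X_{i+1}=H_{i+1}$.

A threshold that is too high causes infinitely many refills. To detect one that is too low, we use tests. For an integer $\Delta\ge1$, a *$\Delta$-test* begun on level $k$ maintains the sets

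$$O_k=H_k\setminus X_k,\qquad O_{i+1}=\mathrm{succ}_H(O_i)\setminus X_{i+1}.$$

It *ends* on the first level $i>k$ with $|X_i\cup O_i|<\theta+\Delta$.

**Lemma 3.1.** *Let $d=\mathrm{cap}(H)$.*

1. *The catcher refills finitely often iff $\theta\le d$.*
2. *If $\theta\le d$, then $X$ is rooted and closed in $H$, and $\mathrm{br}(H\setminus X)\le d-\theta$.*
3. *If $\theta\le d<\theta+\Delta$, every $\Delta$-test ends. If $d\ge\theta+\Delta$, no $\Delta$-test begun sufficiently late ends.*

*Proof.* By the definition of $d$ and the monotonicity of $D^k_i$ in $k$, there is a level $l$ such that

$$|D^k_i|\ge d\quad\text{whenever } l\le k\le i.\tag{$*$}$$

(1) If $\theta\le d$, then by $(*)$ a refill on a level $k\ge l$ is the last one. Conversely, suppose there are finitely many refills. Let $j$ be the level of the last, or $0$ if there is none. Then $X_i=D^j_i$ and $|X_i|\ge\theta$ for all $i>j$, so $\theta\le d$.

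(2) With $j$ as above, $X_i=D^j_i$ shows that $X$ is rooted and closed. Suppose $H\setminus X$ has $t$ disjoint rays, and let $k>j$ be a level that all of them meet. Then $|D^k_i|\ge|X_i|+t\ge\theta+t$ for all $i\ge k$. Hence $d\ge\theta+t$.

(3) For a test begun on level $k$, let $m=\max(j,k)$. We have $X_m\cup O_m=H_m$, and by induction $X_i\cup O_i=D^m_i$ for all $i\ge m$. The first claim follows from $\liminf_i|D^m_i|\le d$. The second follows from $(*)$ when $k\ge\max(j,l)$. ∎

### 3.2. Peeling

The *skimmer* on a region $X$ outputs a subregion $Y$. It starts with $Y_0=\emptyset$, and in each step computes

$$Y'=\mathrm{succ}_X(Y_i)\cup(X_{i+1}\cap F).$$

If $Y'=X_{i+1}\neq\emptyset$, it *flashes* and sets $Y_{i+1}=\emptyset$. Otherwise it sets $Y_{i+1}=Y'$. Thus $X_i\setminus Y_i$ is nonempty whenever $X_i$ is.

**Lemma 3.2.** *Let $X$ be rooted. If the skimmer flashes infinitely often, then $X$ has an accepting ray. Otherwise $Y$ is closed in $X$, the region $X\setminus Y$ has finitely many $F$-nodes, and $X\setminus Y$ has a ray if $X$ is infinite.*

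*Proof.* Consider consecutive flashes on sufficiently late levels $k<l$. Every node of $X_l$ is reachable from an $F$-node of $X$ on a level after $k$. As $X$ is rooted, that $F$-node is reachable from $X_k$. Lemma 2.1(3) now gives the first claim.

After the last flash we always have $Y_{i+1}=Y'$. So $Y$ is closed and contains almost all $F$-nodes of $X$. If $X$ is infinite, then $X\setminus Y$ is infinite and rooted, and hence has a ray. ∎

A list of *bands* is a list of pairwise disjoint subregions $H^1,\dots,H^m$ of $G$. Let $H$ be their union as graphs, so that $H$ has no edges between different bands. *Peeling* the bands with thresholds $\theta_1,\dots,\theta_\ell$ produces regions

$$H=Y^0\supseteq X^1\supseteq Y^1\supseteq\cdots\supseteq X^\ell\supseteq Y^\ell$$

as follows.

- $X^j$ is the output of a single catcher on $Y^{j-1}$ with threshold $\theta_j$.
- $Y^j$ is the union of the outputs of $m$ skimmers, one on each $X^j\cap H^a$.

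The *pipes* of band $a$ are the regions $(X^j\setminus Y^j)\cap H^a$ for $1\le j\le\ell$; we take the term from [FKWV13]. Its *gaps* are the regions $(Y^{j-1}\setminus X^j)\cap H^a$ for $1\le j\le \ell$, followed by $Y^\ell\cap H^a$. Pipes and gaps partition the band, and play the roles of odd and even ranks.

Call the thresholds *$\Delta$-accurate* if every skimmer flashes finitely often, and every $\theta_j$ is a multiple of $\Delta$ with $\theta_j\le\mathrm{cap}(Y^{j-1})<\theta_j+\Delta$.

**Lemma 3.3.** *Fix the bands, $\ell$, and $\Delta$.*

1. *At most one sequence of thresholds is $\Delta$-accurate. If no band has an accepting ray, there is one.*
2. *If the thresholds are $\Delta$-accurate, every accepting ray of a band has a tail in a gap, and the breadths of the gaps sum to at most*
$$\ell(\Delta-1)+\sum_{a:\ \mathrm{br}(H^a)\ge\ell}\mathrm{br}(H^a).$$
3. *For arbitrary thresholds, on each level and in each band there is an $r\le\ell$ such that exactly the first $r$ pipes are nonempty, and all gaps after the first $r+1$ are empty.*

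*Proof.* (1) The region $Y^{j-1}$ depends only on $\theta_1,\dots,\theta_{j-1}$, so the conditions on the thresholds determine them one after another. With these values each $X^j$ is rooted, by Lemma 3.1. So is each $X^j\cap H^a$, since no edge of $H$ joins two bands. If there is no accepting ray, Lemma 3.2 shows that all skimmers flash finitely often.

(2) Each region in the chain is closed in the preceding one. By Lemma 2.1(2), every ray has a tail in a pipe or a gap. Pipes have finitely many $F$-nodes, which proves the first claim.

By Lemma 3.1(2), for each $j\le\ell$ the $j$th gaps of all bands have total breadth at most $\Delta-1$. If the last gap of band $a$ has a ray, then every $X^j\cap H^a$ is infinite. By Lemma 3.2, each of the $\ell$ pipes of this band then has a ray, so $\mathrm{br}(H^a)\ge\ell$. The last gap of such a band has breadth at most $\mathrm{br}(H^a)$.

(3) If the $j$th pipe of band $a$ is empty on a level, then so is $X^j\cap H^a$. This region contains all later pipes, and all gaps after the $j$th. ∎

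**Example 3.4.** Consider a one-letter NBW with initial state $p$, accepting state $q$, and transitions $p\to p$, $p\to q$, $q\to r$, and $r\to r$. Peel the single band $G$ with $\ell=3$. The 1-accurate thresholds are $3,1,0$. From level 2 on, the nonempty pipes are $\{p\}$ and $\{r\}$, and $q$ lies in the gap between them. With $\theta_2=2$, the second catcher refills forever. With $\theta_2=0$, it never catches $r$, and its late 1-tests do not end.

### 3.3. Splitting

Peeling $G$ itself may take about $n$ layers, each with its own threshold. We now cut $G$ into bands that need few layers.

A *probe* with parameter $b\ge1$ on a region $H$ maintains sets $Y_i\subseteq Z_i\subseteq H_i$. When begun on level $k$, it sets $(Z_k,Y_k)=(H_k,\emptyset)$. In each step it computes

$$Z'=\mathrm{succ}_H(Z_i),\qquad Y'=\mathrm{succ}_H(Y_i)\cup(Z'\cap F),$$

and follows the first applicable rule.

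- If $|Z'|<b$, it *fails* and stops.
- If $|H_{i+1}\setminus Y'|<b$, it *descends*, setting $(Z_{i+1},Y_{i+1})=(Y',\emptyset)$.
- Otherwise it sets $(Z_{i+1},Y_{i+1})=(Z',Y')$.

A probe is *stable* if it never fails and descends finitely often. We measure the progress made by a stable probe in two ways. Let

$$\Phi_b(H)=\max(0,\,2\,\mathrm{wd}(H)-b).$$

Let $\Psi(H)$ be $2\,\mathrm{br}(H)-1$ if $H$ is infinite and rooted, and $2\,\mathrm{br}(H)$ otherwise. By Lemma 2.1(1), $\Psi(H)\ge0$.

**Lemma 3.5.** *Consider probes with parameter $b$ on $H$.*

1. *If $\mathrm{br}(H)\ge2b-1$, no probe begun sufficiently late fails.*
2. *If a probe descends infinitely often, $H$ has an accepting ray.*
3. *If a probe is stable, every accepting ray of $H$ has a tail in $H\setminus Z$ or in $Y$, and*
$$\Phi_b(H\setminus Z)+\Phi_b(Y)\le\Phi_b(H)-b,\qquad \Psi(H\setminus Z)+\Psi(Y)\le\Psi(H)-1.$$

*Proof.* (1) Fix $2b-1$ disjoint rays, and begin the probe on a level that all of them meet. We show by induction that $Z_i$ meets at least $b$ of them. This holds initially. If it holds for $Z_i$, it holds for $Z'$, so the probe does not fail. After a descent, $Z_{i+1}$ omits at most $b-1$ nodes of $H_{i+1}$, so it too meets $b$ of the rays.

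(2) Let the descents occur on levels $i_1<i_2<\cdots$. Each $Z_{i_k}$ is nonempty, as otherwise the next step would fail. Each node of $Z_{i_{k+1}}$ is reachable from $Z_{i_k}$ through an $F$-node. Apply Lemma 2.1(3).

(3) Almost all steps follow the third rule. Hence $Z$ and $Y$ are closed in $H$, the region $Z$ is rooted, and $Z\setminus Y$ has finitely many $F$-nodes. This gives the claim about rays. Moreover, $|Z_i|\ge b$ and $|H_i\setminus Y_i|\ge b$ for almost all $i$.

Let $s,u,v$ be the widths of $H$, $H\setminus Z$, and $Y$. Then $u+v\le s$ and $u,v\le s-b$. The sum $\Phi_b(H\setminus Z)+\Phi_b(Y)$ is one of $0$, $2u-b$, $2v-b$, and $2u+2v-2b$. Each of these is at most $2s-2b=\Phi_b(H)-b$.

For $\Psi$, suppose first that $Z\setminus Y$ is infinite. It is rooted, so it has a ray. Thus $\mathrm{br}(H\setminus Z)+\mathrm{br}(Y)\le\mathrm{br}(H)-1$, which implies the inequality.

Suppose next that $Z\setminus Y$ is finite. Then $Y$ agrees with $Z$ on almost all levels. So $Y$ is infinite and rooted, and $H\setminus Z$ is infinite. Further, $H\setminus Z$ is rooted if $H$ is. The inequality now follows from $\mathrm{br}(H\setminus Z)+\mathrm{br}(Y)\le\mathrm{br}(H)$. ∎

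A *splitter* on a list of bands keeps a pointer to one band, initially the first, and runs a probe on it. When the probe fails, the splitter *moves*: it advances the pointer cyclically and begins a new probe on the level just reached. Its output is a list with one more band. On each level, the selected band $H^a$ is replaced by $H^a\setminus Z$, and $Y$ is appended to the list. The *cut* $Z\setminus Y$ is set aside.

A splitter *roams* if it moves infinitely often. It *settles* if it has finitely many moves and descents. In a *cascade*, all splitters have the same parameter $b$, and each reads the output of the previous one. A number $K\ge1$ is *exact* for the cascade if splitters $1,\dots,K-1$ settle and splitter $K$ roams.

**Lemma 3.6.** *Consider a cascade on bands $H^1,\dots,H^m$.*

1. *At most one number is exact. If no band has an accepting ray, there is an exact $K$, and $K-1\le\min\bigl(2n/b,\ 2\sum_a\mathrm{br}(H^a)\bigr)$.*
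2. *If $K$ is exact, the input bands of splitter $K$ have breadth at most $2b-2$, and every accepting ray of an original band has a tail in one of them.*

*Proof.* (1) An exact number is the index of the first splitter that does not settle, so it is unique. The last probe of a settling splitter is stable. By Lemma 3.5(3), such a splitter lowers the sum of $\Phi_b$ over the bands by at least $b$, and the sum of $\Psi$ by at least 1. Initially these sums are at most $2n$ and $2\sum_a\mathrm{br}(H^a)$. Hence there is a first splitter that does not settle, and its index obeys the stated bound. If it does not roam, its last probe descends infinitely often, and there is an accepting ray.

(2) Splitter $K$ begins failing probes on each of its bands arbitrarily late, so Lemma 3.5(1) bounds their breadths. The claim about rays follows from Lemma 3.5(3), applied to the earlier splitters in turn. ∎

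## 4. Complementing With an Initial Guess

We now combine splitting and peeling. Fix an integer $b$ with $1\le b\le n$, and let $\ell=2b$.

### 4.1. Plans

A *plan* is a tuple $\pi=\langle K,\theta_1,\dots,\theta_\ell\rangle$ of integers with $1\le K\le3n/b$ and $0\le\theta_j\le n$. To execute it, run a cascade of $K$ splitters with parameter $b$ on the single band $G$, and peel the $K$ input bands of the last splitter with the given thresholds. The plan *fits* $w$ if $K$ is exact and the thresholds are 1-accurate.

**Lemma 4.1.** *If $w\notin L(\mathcal A)$, exactly one plan fits $w$. If $w\in L(\mathcal A)$, none does.*

*Proof.* The first claim follows from Lemmas 3.6(1) and 3.3(1). For the second, suppose a plan fits $w$. By Lemma 3.6(2), all peeled bands have breadth less than $\ell$. By Lemma 3.3(2) with $\Delta=1$, no gap has a ray. By the same two statements, an accepting ray of $G$ would have a tail in a gap. Hence $w\notin L(\mathcal A)$. ∎

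### 4.2. From Plans to Automata

A *configuration* records one level of an execution: the level $S$ of $G$, the pointer and the two sets of each splitter, and the sets $X^j$ and $Y^j$ of the peeling. It determines all bands on that level. Bands are induced subgraphs of $G$, so their edges are determined by their levels and the input letters. Updating the devices in order therefore defines a unique *$\sigma$-successor* of each configuration, and determines the moves, descents, refills, and flashes of the step.

The remaining conditions are checked by $\ell+1$ *tasks*, taken in cyclic order. Task $0$ waits for a move of splitter $K$. Task $j\ge1$ runs a 1-test of the $j$th catcher until the test ends.

**Definition 4.2.** For a plan $\pi$, the DR1W $\mathcal A_\pi$ is defined as follows.

- A state consists of a configuration, a current task, the set $O$ of its test (empty for task $0$), and two bits marking the state as bad and as good.
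- On reading $\sigma$, the configuration is replaced by its $\sigma$-successor and $O$ is updated. If the current task is completed, the next task is begun on the new level.
- The new state is good iff a task was completed. It is bad iff the step contained a refill, a flash, or a move or descent of one of the splitters $1,\dots,K-1$.
- For $S\subseteq Q$, the *start state* $s_S$ holds task $0$ and the level-0 configuration obtained from $G_0=S$. It is bad and not good.

The initial state is $s_{Q^{in}}$. We keep only states reachable from some start state.

**Theorem 4.3.** *For every NBW $\mathcal A$ with $n$ states and every $1\le b\le n$, the language $\overline{L(\mathcal A)}$ is the disjoint union of the languages $L(\mathcal A_\pi)$. There are $n^{O(b)}$ of these DR1Ws, and together they have at most $(\kappa n)^n\,n^{O(b+n/b)}$ states.*

*Proof.* By Lemma 3.1(1), the run of $\mathcal A_\pi$ on $w$ visits bad states finitely often iff three conditions hold: the first $K-1$ splitters settle, all skimmers flash finitely often, and $\theta_j\le\mathrm{cap}(Y^{j-1})$ for all $j$. Assume they hold. The run visits good states infinitely often iff every task that is begun is completed. In that case each task is begun on arbitrarily late levels. By Lemma 3.1(3), this happens iff splitter $K$ roams and $\mathrm{cap}(Y^{j-1})<\theta_j+1$ for all $j$.

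Thus $\mathcal A_\pi$ accepts exactly the words that $\pi$ fits, and Lemma 4.1 gives the first claim. There are at most $3n(n+1)^{2b}$ plans.

To count the states of $\mathcal A_\pi$, fix the task, the two bits, the pointers, and, for each peeled band $a$, the number $r_a$ given by Lemma 3.3(3). Splitter $k$ has $k$ input bands, so the number of choices is at most

$$4(\ell+1)\,K!\,(\ell+1)^K\le 12b\,(9n)^{3n/b}.$$

Partition $Q$ into the following cells: the set $Q\setminus S$; the cuts of the first $K-1$ splitters; and the first $r_a$ pipes and first $r_a+1$ gaps of each band $a$. The pipes are required and the other cells are free.

Now refine this partition twice. The set $O$ meets at most one gap in each band, determined by the task, and we divide that gap in two. Each band then contributes 2 to the excess and has at most $2\ell+2$ cells. The sets $Y\subseteq Z$ of splitter $K$ lie in one band, and we divide each cell of that band into three free cells. The total excess is at most

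$$1+(K-1)+2(K-1)+3(2\ell+2)=3K+12b+4.$$

Every set stored in the state is a union of cells, and the data we fixed determine which cells these are. So the distribution of $Q$ among the cells determines the state. By Lemma 2.2, $\mathcal A_\pi$ has at most $(\kappa n)^n2^{O(b)}n^{O(n/b)}$ states. Summing over the plans completes the proof. ∎

We return to Büchi acceptance by the standard two-copy construction (compare [Kur87]).

**Corollary 4.4.** *For every NBW $\mathcal A$ with $n$ states, $\overline{L(\mathcal A)}$ is recognized by an NBW with one initial state and $(\kappa n)^n2^{O(\sqrt n\log n)}$ states that is unambiguous, is deterministic in the limit, and has branching degree at most 2.*

*Proof.* Take $b=\lceil\sqrt n\rceil$. Let $M$ be the number of plans and $T$ the total size of their automata.

Add to each $\mathcal A_\pi$ a second copy of its non-bad states, with the transitions among them. For every transition from a bad to a non-bad state of the first copy, add a transition from the same source to the second copy of the target. The accepting states are the good states of the second copy. An accepting run must change copies immediately after the last bad state. Start states are bad, so a word accepted by $\mathcal A_\pi$ has exactly one accepting run, and other words have none.

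Give the plans distinct binary codes of length $h=\lceil\log_2M\rceil$. On its first $h$ letters, the NBW tracks the reachable set $S$ and guesses a code, one bit per letter. With the $h$th letter it enters $s_S$ in the first copy of the chosen automaton. Neither the plans nor their transitions depend on $Q^{in}$. Hence Theorem 4.3, applied with initial set $S$, shows that exactly one code succeeds if $w\notin L(\mathcal A)$, and none otherwise.

The NBW has at most $2T+2M2^n$ states and branching degree at most 2. The second copies are deterministic and cannot be left. ∎

**Analysis:** On a finite word, each plan contributes at most one run ending in its first copy and one ending in its second. So the NBW has at most $2M$ runs on any finite word. By Yan's bound, the constant $\kappa$ cannot be lowered in Theorem 4.3 or in Corollary 4.4.

## 5. A Variation With Polynomially Many Automata

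The number of plans is governed by $b$, and the cost of the pointers by $n/b$. To make both small, we let many probes share one pointer, and we specify thresholds only approximately. The few rays that escape are handled by a final cascade.

**Theorem 5.1.** *For every NBW $\mathcal A$ with $n$ states, $\overline{L(\mathcal A)}$ is the disjoint union of the languages of at most $n^{2+o(1)}$ DR1Ws with $(\kappa n)^n2^{o(n)}$ states in total.*

*Proof.* We may assume that $n$ is large. Put

$$\lambda=\lceil\log_2n\rceil,\quad b_1=\lambda^2,\quad b_2=\lceil\sqrt\lambda\,\rceil,\quad \ell=2b_2,\quad N=\lceil n/\lambda^4\rceil.$$

A plan now consists of positive integers

$$K_1\le \frac{2n}{b_1}+1,\qquad K_2\le\frac{2n}{Nb_2}+1,\qquad K_3\le8b_1N+1,$$

and thresholds $\theta_1,\dots,\theta_\ell\in\{0,\dots,n\}$ that are multiples of $N$. The number of plans is at most

$$O(n/\lambda^2)\cdot O(\lambda^4)\cdot O(n/\lambda^2)\cdot(\lambda^4+1)^{\ell}=n^{2+o(1)}.$$

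*Execution.* The devices are arranged in four groups, which run simultaneously.

1. Run a cascade of $K_1$ splitters with parameter $b_1$ on $G$. Call the $K_1$ input bands of its last splitter *sectors*.
2. Run a sequence of $K_2$ *teams*, defined below, on the sectors.
3. Peel the input bands of the last team with the given thresholds.
4. Run a cascade of $K_3$ splitters with parameter 1, taking the gaps of this peeling as its bands.

Team $k$ reads bands $H^{a,j}$, where $a$ is a sector and $0\le j<k$. For the first team, $H^{a,0}$ is sector $a$ itself. A *selection* consists of $N$ of these bands, from $N$ different sectors. The team keeps a pointer to a selection and runs a probe with parameter $b_2$ on each selected band. When any probe fails, the team moves to the next selection in a fixed cyclic order and begins all its probes afresh.

In the team's output, each selected band $H^{a,j}$ is replaced by $H^{a,j}\setminus Z$, and the new band $H^{a,k}$ is the corresponding set $Y$. For an unselected sector, $H^{a,k}$ is empty. Cuts, roaming, and settling are defined as for splitters. If $K_1<N$, there is no selection; the team then has no probes and is considered to move in every step.

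A plan *fits* $w$ if the thresholds are $N$-accurate and, in each of groups 1, 2, and 4, the last device roams while the earlier ones settle.

*Correctness.* These conditions determine $K_1$, $K_2$, the thresholds, and $K_3$ in turn. So at most one plan fits $w$. If one does, then by Lemmas 3.5(3) and 3.3(2), every accepting ray of $G$ has a tail in an input band of the last splitter of group 4. By Lemma 3.6(2) with $b=1$, these bands have no rays. Hence $w\notin L(\mathcal A)$.

Conversely, let $w\notin L(\mathcal A)$. Lemma 3.6 gives an exact $K_1$ in the allowed range, and each sector then has breadth less than $2b_1$. By Lemma 3.5(3), a settling team lowers the sum of $\Phi_{b_2}$ by at least $Nb_2$. So the first team that does not settle has an index $K_2$ in the allowed range. By Lemma 3.5(2), this team roams.

It follows that fewer than $N$ sectors contain an input band of team $K_2$ of breadth at least $\ell$. Otherwise some selection would consist of such bands, and by Lemma 3.5(1) the team would not leave it after a late visit. The breadths of the bands in one sector sum to less than $2b_1$. By Lemma 3.3, there are $N$-accurate thresholds, and the breadths of the resulting gaps sum to at most $\ell N+2b_1N\le4b_1N$. Lemma 3.6(1) now gives an exact $K_3\le8b_1N+1$. Thus a plan fits $w$.

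Define $\mathcal A_\pi$ as in Definition 4.2, with $\ell+3$ tasks. There is an $N$-test for each catcher, and a task waiting for a move of the last device in each of groups 1, 2, and 4. Bad states record refills, flashes, and the moves and descents of the other splitters and teams. The argument of Theorem 4.3 shows that $\mathcal A_\pi$ accepts exactly the words that $\pi$ fits.

*Size.* Let $u=n/\sqrt\lambda$. Each of $K_1$, $NK_2$, $K_3$, $N\ell$, and $K_2\ell$ is $O(u)$.

Groups 1 and 4 have $O(n/\lambda^2)$ pointers, each with at most $n^2$ values. This gives $2^{O(n/\lambda)}$ choices. A team has at most $\binom{K_1}{N}K_2^N\le\lambda^{O(N)}$ selections, so all teams together give $\lambda^{O(u)}$ choices.

Fix all pointers, the task, and the two bits. A band $H^{a,k}$ with $k\ge1$ is empty unless team $k$ currently selects sector $a$. So all but $K_1+NK_2=O(u)$ specified bands of the peeling are empty. For these $O(u)$ bands, fix the numbers $r$ of Lemma 3.3(3), in at most $(\ell+1)^{O(u)}$ ways.

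As cells take $Q\setminus S$, the cuts of all but the last devices of groups 1 and 2, and the first $r$ pipes and $r+1$ gaps of each of these bands. The excess is $O(u)$. Each splitter of group 4, in turn, divides at most one free cell in three. This adds at most $2K_3$ to the excess. Three kinds of stored sets remain.

- The probe of the last splitter of group 1 lies in one sector, which has $O(K_2\ell+K_3)$ cells.
- The probes of the last team lie in $N$ bands, which have $O(N\ell+K_3)$ cells.
- The set $O$ lies in one gap per band, and these gaps have $O(u+K_3)$ cells.

Altogether these are $O(u)$ cells, determined by the fixed data. We divide each into at most $3\cdot3\cdot2$ free cells, according to membership in the remaining sets. The excess is still $O(u)$, and the distribution of $Q$ now determines the state. By Lemma 2.2, the total size of all the automata is at most

$$(\kappa n)^n\,\lambda^{O(u)}=(\kappa n)^n\,2^{O(n\log\log n/\sqrt{\log n})}.\qquad∎$$

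Applying the proof of Corollary 4.4 to this family gives the following.

**Corollary 5.2.** *For every NBW $\mathcal A$ with $n$ states, $\overline{L(\mathcal A)}$ is recognized by an unambiguous, deterministic-in-the-limit NBW with branching degree at most 2 and $(\kappa n)^n2^{o(n)}$ states that has at most $n^{2+o(1)}$ runs on every finite word.*

The number of guessed bits in Theorem 5.1 is optimal up to a factor of $2+o(1)$. This follows from the classical strictness of the Rabin hierarchy [Wag79]. We include the argument to show the dependence on $n$.

**Proposition 5.3.** *For every $n\ge2$ there is an NBW with $n$ states, over $O(n)$ letters, whose complement is not the union of the languages of fewer than $n-1$ DR1Ws.*

*Proof.* Let $m=n-1$. The states are $1,\dots,m$ and one accepting state $f$. State 1 is initial, and on every letter it can move to each of $1,\dots,m$. The other transitions are as follows.

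- On $c_p$, for $1\le p\le m$, the states $2,\dots,p$ loop.
- On $x_p$, for $2\le p\le m$, state $p$ moves to $f$ and the other states among $2,\dots,m$ loop.
- On $y_p$, for $2\le p\le m$, state $f$ moves to $p$ and the states $2,\dots,m$ loop.

Consider the list of $2m-1$ items $c_1,\ x_2y_2,\ c_2,\dots,\ x_my_m,\ c_m$. An infinite concatenation of items is accepted iff some $x_py_p$ occurs infinitely often while $c_1,\dots,c_{p-1}$ do not. So it is rejected iff the earliest item in the list that recurs has an odd position.

Suppose the complement is a finite union of DR1W languages. View the product of these automata as a graph with an edge for each state and item. Choose reachable sets $C_1\supseteq\cdots\supseteq C_{2m-1}$ such that $C_i$ is a bottom strongly connected component for the items in positions at least $i$. Let $w_i$ be a concatenation of items that leads to $C_i$ and then uses only these items, traversing each of their edges in $C_i$ infinitely often. Then $w_i$ is in the complement iff $i$ is odd.

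In each DR1W, the set of states visited infinitely often on $w_i$ can only shrink as $i$ grows. A DR1W that accepts $w_i$ and $w_j$, for odd $i<j$, would therefore accept $w_{i+1}$. Hence $m$ different automata are needed. ∎

## 6. Discussion

The construction of [FKWV13] reduces the dependence of a complement on the future to one position in the word. With one Rabin pair, this position can be replaced by a choice among $n^{2+o(1)}$ deterministic automata, at most one of which accepts, and the constant $\kappa$ is unchanged. The exponential gap between complementation and determinization is thus closed by a guess of $O(\log n)$ bits. Dually, $L(\mathcal A)$ is the intersection of the languages of $n^{2+o(1)}$ deterministic one-pair Streett automata of the same total size.

Two quantitative questions remain open. We do not know whether the factor $2^{O(\sqrt n\log n)}$ can be made polynomial for unions of deterministic automata, as it is for the nondeterministic constructions of [Sch09a, FKWV13]. We also do not know whether $O(n)$ automata suffice at total size $(\kappa n)^n2^{o(n)}$.
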